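# A short proof that conjunctive concepts have no non-null spurious optima under noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of learning automata searching for a conjunctive concept over nominal and linear attributes is considered. Rajaraman and Sastry showed that the target concept is an optimal point of the team's payoff, and that every other optimal point assigns a null set to some attribute. A short, self-contained proof of this theorem is given. Concepts and instances are written as vectors in one ordered space, so that nominal values, left end points and right end points are all covered by the same argument. No separate treatment of noise is needed, and the noise rate may vary with the instance as long as it stays below 50%.

**Keywords:** Concept Learning, Games of Learning Automata, Local Optima, Classification Noise.

## 1. Introduction

In concept learning, a rule for classifying objects has to be inferred from labelled examples, some of which may be labelled wrongly. An incremental learner keeps one candidate rule and alters it a little at a time, favouring the changes that improve its agreement with the teacher. The danger for such a learner is a wrong rule that no small change improves. It is therefore important to know which rules of this kind exist.

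Rajaraman and Sastry [1] answered this question for simple conjunctive concepts over nominal and linear attributes, extending the nominal case of Sastry, Rajaraman and Ranjan [2]. Their main theorem [1, Theorem 2] says that every such wrong rule allows only a null set of values for some attribute. The learner can thus recognize a bad outcome by inspection. Their proof uses two monotonicity properties and eight cases, and a further lemma carries the result over to noisy examples.

In this paper we prove the theorem, with noise included, by writing "the concept $q$ accepts the instance $x$" as a vector inequality $t(x)\le q$. If $q$ is an optimal point without null sets and $q^*$ is the target, then lowering a coordinate shows that $q\le q^*$, and raising a coordinate shows that $q=q^*$. The proof invokes no earlier result.

Section 2 sets up the learning problem. Section 3 describes the game and proves the theorem. Section 4 compares the proof with earlier work and credits the ideas used, and Section 5 concludes.

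## 2. Concept Learning

There are $N$ nominal attributes, with finite value sets $V_1,\dots,V_N$, and $M$ linear attributes, whose value sets $V_{N+1},\dots,V_{N+M}$ are real intervals. An *instance* is a point $x$ of $\mathcal D=V_1\times\dots\times V_{N+M}$.

*Definition* 1. A (simple conjunctive) *concept* is a tuple $v=(v_1,\dots,v_{N+M})$ of sets $v_i\subseteq V_i$. For a linear attribute, $v_i=[w_{i1},w_{i2}]$ with end points in $V_i$, and this set is empty if $w_{i1}>w_{i2}$. The concept *accepts* $x$ if $x_i\in v_i$ for all $i$, and *rejects* $x$ otherwise.

*Definition* 2. The set $v_i$ is *null* if it has no elements (for a nominal attribute) or has zero length (for a linear attribute).

### 2.1. *Problem definition*

The teacher draws an instance $x$ from a probability distribution $\rho$ on $\mathcal D$ and labels it according to a *target* concept $v^*$. The label is then reversed with probability $\eta(x)$, where $\eta$ is measurable and

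$$0\le \eta(x)<\tfrac12\qquad\text{for all }x\in\mathcal D. \tag{2.1}$$

The noise-free teacher has $\eta=0$, and the unbiased teacher of [1] has constant $\eta$. On $\rho$ we make the same assumption as [1].

**(A-1)** $\rho(v_1\times\dots\times v_{N+M})>0$ for every concept $v$ without null sets.

The attributes may be dependent, and $\rho$ may have atoms.

## 3. The automata game for simple conjunctive expressions

### 3.1. *The game and its optimal points*

The team of [1] has two kinds of players. Each value $a$ of each nominal attribute $i$ has a finite action set learning automaton (FALA), which plays YES or NO according to whether $a$ is to belong to $v_i$. Each end point $w_{il}$ is played by a continuous action set learning automaton (CALA). The common *payoff* $g$ is the probability that the rule so chosen agrees with the teacher's label on a random example.

*Definition* 3. A concept is an *optimal point* if

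1. switching the action of a single FALA never increases $g$, and
2. there is an $\epsilon>0$ such that moving the vector of end points by a distance less than $\epsilon$ never increases $g$.

### 3.2. *Concepts and instances as vectors*

Index the automata by $k$. For each one, record its action as a number $q_k$ and define a function $t_k$ on $\mathcal D$ as follows.

| Automaton $k$ is in charge of | $q_k$ | $t_k(x)$ |
|---|---|---|
| value $a$ of nominal attribute $i$ | $1$ for YES, $0$ for NO | $1$ if $x_i=a$, otherwise $0$ |
| left end point of linear attribute $i$ | $-w_{i1}$ | $-x_i$ |
| right end point of linear attribute $i$ | $w_{i2}$ | $x_i$ |

In the three rows, $t_k(x)>q_k$ says respectively that $x_i$ is the excluded value $a$, that $x_i<w_{i1}$, and that $x_i>w_{i2}$. These are exactly the ways in which $x$ can be rejected. Identifying a concept with its vector $q$, and ordering vectors coordinatewise, we therefore have

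$$q\text{ accepts }x\iff t(x)\le q. \tag{3.1}$$

The vector of the target is denoted by $q^*$.

### 3.3. *Analysis of the payoff function*

*Theorem* 1. *Assume* (2.1) *and* (A-1). *Then*

1. *the target is an optimal point, and indeed a global maximum of $g$;*
2. *every other optimal point has at least one null set.*

*Proof*

*Part* 1. Let $E(q)$ be the set of instances that $q$ and $q^*$ classify differently. Given $x$, the teacher agrees with $q$ with probability $\eta(x)$ if $x\in E(q)$, and with probability $1-\eta(x)$ otherwise. Hence

$$g(q)=g(q^*)-\int_{E(q)}(1-2\eta)\,d\rho. \tag{3.2}$$

The integrand is positive, so $g(q)\le g(q^*)$ for every $q$.

*Part* 2. Let $q$ be an optimal point without null sets. If $q_k\ne q_k^*$, a *step at $k$* replaces $q$ by the concept $q'$ obtained by moving coordinate $k$ alone towards $q_k^*$, without passing it. A FALA switches its action. A CALA moves by a positive distance smaller than both $\epsilon$ and the length of its interval.

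In a step, one set $v_i$ gains or loses a set $S\subseteq V_i$, which is a single nominal value or an interval of positive length. The instances that change class form the set $v_1\times\dots\times S\times\dots\times v_{N+M}$, which has positive probability by (A-1). If all these changes were corrections, the step would remove this set from $E(q)$, and by (3.2) it would strictly increase $g$. Since $q$ is optimal, *no step makes only corrections*.

Suppose that $q_k>q_k^*$ for some $k$. A step at $k$ lowers $q$, so every instance $x$ that changes class becomes rejected, with

$$t_k(x)>q_k'\ge q_k^*.$$

The target also rejects $x$, so the step makes only corrections. This is impossible, and hence $q\le q^*$.

Suppose now that $q_k<q_k^*$ for some $k$. A step at $k$ raises $q$, so every instance $x$ that changes class becomes accepted, with

$$t(x)\le q'\le q^*.$$

The target also accepts $x$, so again the step makes only corrections. Hence $q=q^*$. ∎

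*Remark* 3.1. The case $\eta=0$ is Theorem 2 of [1]. The case of constant $\eta$ is what [1] obtains by combining that theorem with its Lemma 1. To draw conclusions about the learning algorithm, [1] then applies a general convergence theorem for automata teams, which it quotes from other work (see [3, 4]). Theorem 1 can be used in that application without change. The convergence theorem is a separate result, and we neither use nor reprove it.

*Remark* 3.2. The proof in [1] speaks of null sets as empty sets. One-point intervals must also count as null, as they do in Definition 2, or the statement is false. Take a single linear attribute, uniform on $[0,4]$, with target $[2,3]$ and no noise. The concept $[1,1]$ has payoff $3/4$. A nearby interval of length $\ell$ misses the target and has payoff $(3-\ell)/4$. So $[1,1]$ is a non-empty optimal point.

The requirement $v_i\subseteq V_i$, which is part of the definition of a concept in [1], is also needed. In the same example, $g$ is constant near the pair of end points $(-1,5)$.

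## 4. Discussion

The closest earlier proof is that of Rajaraman and Sastry [1]. It splits the payoff into contributions from positive and negative examples, and states a monotonicity property for each, with conditions for strict inequality. It then makes four computations for Part 1 and four for Part 2, according to whether a nominal or a linear set grows or shrinks. Right end points are left to symmetry, and noise is handled by a separate lemma. The idea of discarding what is in excess before adding what is missing comes from that proof, and we keep it.

The rest of that apparatus is no longer needed. Equation (3.2) settles Part 1 without examining any neighbour of the target, and it replaces both the splitting of the payoff and the noise lemma. Equation (3.1) reduces the monotonicity properties to transitivity of $\le$, and it removes the distinctions between attribute types and between end points from the comparison with the target. Strictness is checked once, for all steps together. What remains of the eight cases is the two displayed inequalities in Part 2.

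Sastry, Rajaraman and Ranjan [2] treat nominal attributes only, and [1] describes its own argument as a simplification of theirs. Rajaraman and Sastry return to concept learning with discrete and continuous variables in [4]. We have not been able to consult the full texts of [2] and [4], so our comparison is with [1], which has the simplest earlier proof known to us.

Both of our tools are classical. Ordering concepts by generality is the basis of Mitchell's work [5]. The vector $t(x)$ is the most specific concept that accepts $x$, so (3.1) is an instance of the "single representation trick" [6]. Describing boxes by one-sided thresholds is also standard, and is used for example by Maass and Warmuth [7]. Our contribution is to apply this representation to the game, where each coordinate is the action of exactly one automaton.

Equation (3.2) is the usual formula for the excess risk over the Bayes classifier [8, Theorem 2.2]. Manwani and Sastry [9, Theorem 1] use it to show that a classifier of zero risk remains a global minimizer of the risk under noise of the form (2.1), which is our Part 1. Their result does not address local optima, which are the subject of Part 2.

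## 5. Conclusion

We considered the payoff of a team of automata that learns simple conjunctive concepts over nominal and linear attributes. We gave a self-contained proof that the target is an optimal point and that all other optimal points contain a null set. The proof needs one formula for the payoff and two comparisons of vectors. It applies to every distribution satisfying (A-1) and to any label noise whose rate is below 50% at each instance.
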